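\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathsf{At}}
\newcommand{\mcsig}{\mathsf{MCSig}}
\newcommand{\misig}{\mathsf{MISig}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\dig}{\mathrm{dig}}

\title{The number of maximal consistent signatures\\ under bounded clause width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thimm and Ribeiro reason with an inconsistent knowledge base through its \emph{maximal consistent subsignatures}, and they measure its inconsistency by counting these and the \emph{minimal inconsistent subsignatures}. On $n$ atoms, both numbers are at most $\binom{n}{\lfloor n/2\rfloor}$ by Sperner's theorem. We ask whether a bound on the length of clauses lowers this maximum by an exponential factor, as it does for several related quantities. We show that, for a sufficiently large constant $k$, it does not even lower it by a constant factor: there are sets of clauses with at most $k$ literals each for which both numbers are $(1-o(1))\binom{n}{\lfloor n/2\rfloor}$. In contrast, we prove exponential savings for both numbers if $k=2$, and for maximal consistent subsignatures of Horn knowledge bases of any fixed width.
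\end{abstract}

\section{Introduction}
One way of drawing conclusions from an inconsistent knowledge base $K$ is to forget atoms until the conflicts disappear \cite{LM}. Thimm and Ribeiro \cite{TR} organise this idea around two families of sets of atoms. The family $\mcsig(K)$ contains the maximal sets that can be kept without contradiction, and $\misig(K)$ contains the minimal sets that cannot. Their inference relations quantify over the first family, and three of their inconsistency measures are obtained by counting members of these families. It is therefore natural to ask how large the families can be.

Both are antichains. On $n$ atoms they thus have at most $\Sp(n)=\binom{n}{\lfloor n/2\rfloor}$ members \cite{Sperner}, and exponentially many clauses of length about $n/2$ attain this bound. This says little about knowledge bases whose clauses have at most $k$ literals, for a fixed $k$. There one would expect a bound of the form $(2-\delta_k)^n$ with $\delta_k>0$. Such bounds hold for the minimal hitting sets of a family of $k$-element sets \cite{CCGK} and for the isolated models of a $k$-CNF \cite{PPZ}. The construction for hitting sets in \cite{CCGK} yields $\binom{2k-1}{k}^{\lfloor n/(2k-1)\rfloor}$ maximal consistent subsignatures, which is also exponentially smaller than $\Sp(n)$.

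In this paper we show that the expectation is wrong. For a large but fixed $k$, almost every set of $\lfloor n/2\rfloor$ atoms can be a maximal consistent subsignature, while almost every set with one more atom is a minimal inconsistent subsignature. The idea is that the truth values of the atoms that are kept encode a proof that there are not too many of them. The difficulty is that forgetting also erases half of this proof, together with every clause that would have checked the erased part.

Our contributions are the following.
\begin{enumerate}
\item We construct, for a sufficiently large constant $k$, knowledge bases of width $k$ with $(1-o(1))\Sp(n)$ subsignatures of both kinds (Sections~\ref{sec:tools} and~\ref{sec:main}).
\item We prove upper bounds $O((2-\delta)^n)$ for both families at width two, and for $\mcsig$ on Horn knowledge bases of fixed width (Section~\ref{sec:upper}).
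\item We deduce that three inconsistency measures of \cite{TR} asymptotically reach their unrestricted maxima at one fixed width, and we draw a consequence for Priest's logic (Section~\ref{sec:app}).
\end{enumerate}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:conc} discusses related work and open cases.

\section{Preliminaries}\label{sec:prelim}
A \emph{knowledge base} $K$ is a finite set of propositional formulas, each consistent by itself, and $\At(K)$ is the set of its atoms. Two ways of forgetting an atom $a$ are studied in \cite{TR}, both applied to each formula $\phi$ separately. The first replaces $\phi$ by $\phi[a\to\top]\vee\phi[a\to\bot]$. The second takes the disjunction over all ways of replacing the individual occurrences of $a$ by $\top$ or $\bot$.

\begin{definition}[\cite{TR}]
A set $S\subseteq\At(K)$ is a \emph{consistent subsignature} if forgetting all atoms outside $S$ leaves a consistent knowledge base, and an \emph{inconsistent subsignature} otherwise. The inclusion-maximal consistent subsignatures form $\mcsig(K)$, and the inclusion-minimal inconsistent ones form $\misig(K)$.
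\end{definition}

A \emph{clause} is a disjunction of literals on distinct atoms. We say that $K$ has \emph{width $k$} if it consists of clauses with at most $k$ literals. Under either operator, a clause becomes a tautology once one of its atoms is forgotten. So for a set of clauses, $S$ is consistent iff
\[ K[S]=\{\phi\in K\mid \At(\phi)\subseteq S\} \]
is satisfiable. We use this description throughout, and our results hold for both operators.

\begin{example}\label{ex:hyper}
Let $\mathcal M$ be an antichain of non-empty subsets of a set $A$ of atoms, and let
\[ K_1=A\cup\Big\{\bigvee_{a\in M}\neg a \Bigm| M\in\mathcal M\Big\}. \]
Then $\misig(K_1)=\mathcal M$, and $\mcsig(K_1)$ consists of the complements of the minimal hitting sets of $\mathcal M$. This gives both lower bounds mentioned in the second paragraph of the introduction.
\end{example}

The relation between the two families in Example~\ref{ex:hyper} holds in general; it is the hitting set duality of \cite{TR}. However, short clauses do not make the sets to be hit small.

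\begin{example}
The knowledge base $K_2=\{a_1,\neg a_1\vee a_2,\ldots,\neg a_{n-1}\vee a_n,\neg a_n\}$ has width two, and its only minimal inconsistent subsignature is $\At(K_2)$.
\end{example}

We identify truth values with bits and write $\oplus$ for addition modulo two. We use Hoeffding's inequality in the form that a sum of $n$ independent uniform signs is at least $\lambda\ge0$ with probability at most $\exp(-\lambda^2/(2n))$.

\section{Regular subsignatures and sparse tables}\label{sec:tools}
We need two tools. The first describes how a typical subsignature is distributed. Fix $0<\gamma\le 1/4$, let $A=\{a_1,\ldots,a_n\}$, and put $H=\lceil\log_2 n\rceil$.

For $0\le h\le H$, a \emph{node of height $h$} is a non-empty set $\{a_j\in A\mid m2^h<j\le(m+1)2^h\}$ with $m$ an integer. Nodes of different heights count as different even if they are equal as sets. The nodes form a tree with root $A$ in which each inner node has one or two children. There are at most $2n/2^h$ nodes of height $h$.

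\begin{definition}
For $S,I\subseteq A$, the \emph{balance} of $I$ is $x_S(I)=|I\cap S|-|I\setminus S|$. The set $S$ is \emph{regular} if, for every integer $i\ge8$, the number of nodes $I$ with $|x_S(I)|\ge 2^i$ is at most
\[ M_i=\frac{n\,2^{-(1+\gamma)i}}{1-2^{-\gamma}}. \]
\end{definition}

\begin{lemma}\label{lem:regular}
At most $2^nH\exp(-n^{1-2\gamma}/6)$ subsets of $A$ are not regular.
\end{lemma}
\begin{proof}
Choose $S$ uniformly at random and let $8\le h\le H$. The sum $\Sigma_h$ of $|x_S(I)|$ over the nodes of height $h$ is the maximum of $\sum_I\pm x_S(I)$ over all choices of signs. There are at most $\exp(2n2^{-h})\le\exp(n2^{-2\gamma h}/4)$ choices. Each gives a sum of $n$ independent uniform signs. By Hoeffding's inequality and $2^h<2n$,
\[ \Pr[\Sigma_h\ge n2^{-\gamma h}]\le\exp(-n2^{-2\gamma h}/4)\le\exp(-n^{1-2\gamma}/6). \]
Suppose none of these events occurs. A node with $|x_S(I)|\ge2^i$ has height at least $i$, so for $i\geq 8$ there are at most $\sum_{h\ge i}n2^{-\gamma h}2^{-i}=M_i$ such nodes.
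\end{proof}

The second tool stores a long vector with few ones in a short table, so that each entry can be read from a constant number of cells. This is the expander-based membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV}. We include a proof for our parameters.

\begin{lemma}\label{lem:table}
Let $r,\mu$ be positive integers, $\theta=2r$ and $q=4\theta$, and let $s\ge1$ be a real number with
\begin{equation}\label{eq:table}
(n/s)\,2^{q+2}\,(2s/\mu)^r\le1 .
\end{equation}
Given at most $n$ \emph{entries} and exactly $q\mu$ \emph{cells}, one can assign a set $\Gamma(e)$ of $q$ cells to each entry $e$ so that the following hold.
\begin{enumerate}
\item[(a)] For every set $U$ of at most $s$ cells, at most $|U|$ entries have $\theta$ or more of their cells in $U$.
\item[(b)] For every set $Z$ of at most $s$ entries, the cells can be labelled with bits so that every entry $e$ has fewer than $\theta$ cells whose label differs from the indicator $\mathbf 1_Z(e)$.
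\end{enumerate}
\end{lemma}
\begin{proof}
Split the cells into $q$ groups of size $\mu$. Let each entry pick one cell from each group, uniformly and independently. For a set $X$ of $u$ entries, $1\le u\le 2s$, let $\Gamma(X)$ be the set of their cells, and expose the $qu$ picks one by one. Each repeats an earlier pick with conditional probability at most $u/\mu$. So the probability that some $X$ of size $u$ has $|\Gamma(X)|\le(q-r)u$ is at most
\[ \big((3n/u)\,2^q\,(u/\mu)^r\big)^u . \]
The base is non-decreasing in $u$, and by \eqref{eq:table} it is at most $3/8$ at $u=2s$. These probabilities sum to less than one. Hence we can fix $\Gamma$ with
\begin{equation}\label{eq:expand}
|\Gamma(X)|>(q-r)|X|\qquad\text{whenever }1\le|X|\le2s .
\end{equation}

(a) A set $X$ of $|U|+1\le 2s$ such entries would satisfy $|\Gamma(X)|\le|U|+(q-2r)|X|\le(q-r)|X|$, contradicting \eqref{eq:expand}.

(b) We may assume $Z\ne\emptyset$. Start with $X=Z$ and, as long as possible, add an entry outside $X$ that has at least $\theta$ cells in $\Gamma(X)$. If $X$ reached size $2|Z|$, we would have $|\Gamma(X)|\le q|Z|+(q-2r)|Z|=(q-r)|X|$. So the process stops earlier. By \eqref{eq:expand} and Hall's theorem, the entries $e\in X$ have pairwise disjoint sets $\Gamma'(e)\subseteq\Gamma(e)$ of size $q-r$. Give label $1$ exactly to the cells of $\bigcup_{e\in Z}\Gamma'(e)$. An entry in $X$ has at most $r$ wrong labels. For an entry outside $X$, all wrong labels lie in $\Gamma(X)$, so there are fewer than $\theta$.
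\end{proof}

\section{A knowledge base that counts its own signature}\label{sec:main}
Let $t$ be an integer with $|2t-n|\le2$. We construct a knowledge base for which regular sets of size $t$ are consistent and larger regular sets are not.

A model on $S$ will describe the computation of $x_S(A)=2|S|-n$ by addition along the tree. The digits of this computation are stored in cells, which are themselves nodes, and digits of higher value are stored in larger cells. A cell may be forgotten completely. The model can report this by raising a flag, and data that depend on many flagged cells must then be stored again in larger cells. If the model does not raise the flag, a quarter of the cell is counted as present. We will show that this penalty outweighs everything that can be gained from the loss of data.

\paragraph{Parameters.}
Put $r=\lceil6/\gamma\rceil$, $\theta=2r$ and $q=4\theta$. For an integer $\ell$ define
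\[ s_\ell=9M_{\ell-7}=\Lambda n2^{-(1+\gamma)\ell},\qquad \mu_\ell=\lceil2^{\gamma\ell/2}s_\ell\rceil , \]
where $\Lambda\ge1$ depends only on $\gamma$. Choose first an integer $\ell_0\ge\max\{16,q+r+2\}$ and then a positive integer $\beta$ such that
\begin{align}
2q\Lambda\sum_{\ell\ge\ell_0}2^{-\gamma\ell/2}&\le1,\label{eq:space}\\
\sum_{h\ge\beta}2^{1-h}(2h+1)&\le\min\Big\{\frac1{10},\ \frac\Lambda2\,2^{-(1+\gamma)\ell_0}\Big\}.\label{eq:beta}
\end{align}
Both depend only on $\gamma$. Let $J$ be the largest integer with $s_J\ge1$. We take $n$ so large that $J\ge\ell_0$ and $H>\beta$. The \emph{levels} are $\ell_0,\ldots,J$, and the nodes of height $\beta$ are called \emph{blocks}.

For each level $\ell$ we select $q\mu_\ell$ nodes of height $\ell$, each with exactly $2^\ell$ atoms, and call them the \emph{cells} of that level. All cells of all levels are to be pairwise disjoint. Since $\mu_\ell\le2\cdot2^{\gamma\ell/2}s_\ell$, their total size is at most $n$ by \eqref{eq:space}. So it suffices to place them consecutively in order of decreasing size.

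\begin{definition}
The \emph{registers} are the following symbols, each with a range of values and a \emph{rank}.
\begin{enumerate}
\item For each node $I$ of height $h\ge\beta$ and $0\le i\le h$, a \emph{digit} $d_{I,i}\in\{-1,0,1\}$ of rank $i$.
\item For each node $I$ of height $h>\beta$ and $1\le i\le h$, a \emph{carry} $g_{I,i}\in\{-2,\ldots,2\}$ of rank $i$.
\item For each cell $c$ of level $\ell$, a \emph{flag} $f_c\in\{0,1\}$ of rank $\ell$.
\end{enumerate}
A register of rank $i$ has \emph{weight} $2^i$ and \emph{home} $\max\{\ell_0,i+6\}$. It is \emph{frozen} if its home exceeds $J$.
\end{definition}

Registers are not additional atoms; their values will be read from the cells. By \eqref{eq:beta} there are at most $\min\{n/10,s_{\ell_0}/2\}$ digits and carries in total. There are at most $n/2^{\ell_0}\le n/10$ flags.

For a node $I$ of height $h>\beta$ and a \emph{position} $0\le i\le h$, we consider the equation
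\begin{equation}\label{eq:add}
\sum_{I'\text{ child of }I}d_{I',i}+g_{I,i}=d_{I,i}+2g_{I,i+1},
\end{equation}
in which the undefined terms $g_{I,0}$, $g_{I,h+1}$ and $d_{I',h}$ stand for $0$. For an integer $x$, let $\langle x\rangle_i$ be $x/2^i$ rounded towards zero, and let $\dig_i(x)=\langle x\rangle_i-2\langle x\rangle_{i+1}$. This is the $i$th binary digit of $|x|$ with the sign of $x$.

\paragraph{Reading registers.}
The \emph{entries} of level $\ell$ are the triples $e=(\ell,p,z)$, where $p$ is a register with home at most $\ell$ and $z$ is in its range. The \emph{default} $\delta(e)$ is $1$ if $\ell$ is the home of $p$ and $z=0$, and it is $0$ otherwise. Each level has at most $n$ entries. For $s=s_\ell$ and $\mu=\mu_\ell$, the left side of \eqref{eq:table} is at most
\[ 2^{2\ell}\,2^{q+r+2}\,2^{-\gamma\ell r/2}\le2^{q+r+2-\ell}\le1 . \]
So we can assign $q$ cells of level $\ell$ to each entry of level $\ell$ as in Lemma~\ref{lem:table}.

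\begin{definition}
Let $S\subseteq A$ and $\omega:S\to\{0,1\}$. A cell \emph{shows} a bit $b$ if it contains an atom $a\in S$ with $\omega(a)=b$. An entry $e$ \emph{reads} $b$ if at least $\theta$ of its cells show $b\oplus\delta(e)$. For a register $p$ that is not frozen, $p=z$ is \emph{asserted} if some entry $(\ell,p,z)$ reads $1$. For a frozen register, exactly the value $0$ is asserted.
\end{definition}

An entry may read both bits or neither, and a register may have several asserted values or none.

\begin{definition}\label{def:valid}
The pair $(S,\omega)$ is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(V1)] If $p$ has home $\ell\le J$, then some entry $(\ell,p,z)$ does not read $0$.
\item[(V2)] If $\ell<J$ and an entry $(\ell,p,z)$ has at least $\theta$ cells $c$ for which $f_c=1$ is asserted, then some entry $(\ell+1,p,z')$ does not read $0$.
\item[(V3)] Every choice of asserted values for all registers of an equation \eqref{eq:add} satisfies that equation.
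\item[(V4)] Every asserted value of a digit $d_{A,i}$ of the root equals $\dig_i(2t-n)$.
\item[(V5)] If $c$ is a cell of level $\ell>\beta$ and $f_c=0$ is asserted, then no non-zero value is asserted for $d_{c,\ell-1}$ or $d_{c,\ell}$.
\item[(V6)] Let $I$ be a block and let $F$ be a union of cells $c\subseteq I$ for which $f_c=0$ is asserted. Let $P\subseteq\{0,\ldots,\beta\}$, and let $d_{I,i}=z_i$ be asserted for each $i\in P$. Then
\[ x_S(I\setminus F)-\frac{|F|}2\le\sum_{i\in P}z_i2^i+\sum_{i\in\{0,\ldots,\beta\}\setminus P}2^i . \]
\end{enumerate}
\end{definition}

Put $k=\theta^2+5\theta+2^\beta+\theta(2^\beta+\beta+1)$, which depends only on $\gamma$. For each invalid pair $(T,\omega)$ with $|T|\le k$, let $K$ contain the clause on the atoms of $T$ that $\omega$ falsifies. We will see below that no clause is empty and that $\At(K)=A$.

\begin{lemma}\label{lem:local}
An assignment $\omega:S\to\{0,1\}$ satisfies $K[S]$ iff $(S,\omega)$ is valid.
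\end{lemma}
\begin{proof}
That an entry reads a bit, or that a value is asserted, is witnessed by the values of at most $\theta$ atoms. It remains true when the pair is extended. Also, $x_S(I\setminus F)$ can only increase with $S$. Hence every extension of an invalid pair is invalid, and a valid pair satisfies $K[S]$.

Conversely, a violation of one of (V1)--(V5) is witnessed by at most $\theta^2+5\theta$ atoms. A violation of (V6) is witnessed by $S\cap I$ and the witnesses for at most $2^\beta+\beta+1$ assertions. So an invalid pair has an invalid restriction to at most $k$ atoms, and it falsifies a clause of $K[S]$.
\end{proof}

We first show that the correct computation can be written on any regular set of size $t$.

\begin{lemma}\label{lem:complete}
If $S$ is regular and $|S|=t$, then $K[S]$ is satisfiable.
\end{lemma}
\begin{proof}
Define the \emph{true values} of the registers by
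\[ d_{I,i}=\dig_i(x_S(I)),\qquad g_{I,i}=\langle x_S(I)\rangle_i-\sum_{I'\text{ child of }I}\langle x_S(I')\rangle_i , \]
and $f_c=1$ iff $|x_S(c)|\ge|c|/2$. A carry is a signed sum of at most three rounding errors, each smaller than one, so it lies in its range. The formulas give $0$ for the undefined terms of \eqref{eq:add}, and substitution shows that all these equations hold.

Let $i\ge9$. By regularity, at most $M_i$ digits of rank $i$ and at most $M_{i-1}$ flags of rank $i$ are non-zero. If $g_{I,i}\ne0$, then $I$ or one of its children has balance at least $2^i$ in absolute value, so there are at most $2M_i$ such carries. Altogether, at most $4M_{i-1}$ registers of rank $i$ are non-zero. If $i+6>J$, then $4M_{i-1}<s_{i+6}<1$. Thus all frozen registers have true value $0$.

Say that $p$ is \emph{stored} at level $\ell$ if $\ell$ is its home, or if some entry $(\ell-1,p,z)$ has at least $\theta$ cells with true flag $1$. The \emph{intended bit} of $(\ell,p,z)$ is $1$ iff $p$ is stored at level $\ell$ and $z$ is its true value. Let $Z_\ell$ be the set of entries of level $\ell$ whose intended bit differs from their default. We claim that $|Z_\ell|\le s_\ell$.
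\begin{itemize}
\item A register with home $\ell$ contributes two entries if it is non-zero and none otherwise. For $\ell=\ell_0$ these registers are digits and carries, and there are at most $s_{\ell_0}/2$ of them. This proves the claim for $\ell_0$. For $\ell>\ell_0$ they have rank $\ell-6$ and contribute at most $8M_{\ell-7}$ entries.
\item A register with smaller home contributes one entry if it is stored at level $\ell$ and none otherwise. At most $M_{\ell-2}\le s_{\ell-1}$ cells of level $\ell-1$ have true flag $1$. By Lemma~\ref{lem:table}(a), these registers contribute at most $M_{\ell-2}$ entries.
\end{itemize}
The claim follows from $8M_{\ell-7}+M_{\ell-2}\le s_\ell$.

Label the cells of each level $\ell$ by applying Lemma~\ref{lem:table}(b) to $Z_\ell$. Let $\omega$ give each atom of $S$ the label of its cell, or $0$ if it lies in no cell. Then no entry reads a bit other than its intended bit. In particular, only true values are asserted.

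If $p$ is stored at level $\ell$ and has true value $z$, then $(\ell,p,z)$ does not read $0$. This gives (V1) and (V2). Conditions (V3) and (V4) hold because the true values satisfy them. If $f_c=0$ is asserted, then $|x_S(c)|<|c|/2$. This gives (V5), and it shows that the left side of (V6) is at most $x_S(I)$. The right side is at least $\sum_i\dig_i(x_S(I))2^i=x_S(I)$. So $(S,\omega)$ is valid.
\end{proof}

The converse has to deal with arbitrary models, in which some registers may have no asserted value.

\begin{lemma}\label{lem:sound}
If $S$ is regular and $K[S]$ is satisfiable, then $|S|\le t$.
\end{lemma}
\begin{proof}
Let $(S,\omega)$ be valid. Call a cell \emph{lost} if it is disjoint from $S$. Let $U_\ell$ be the set of lost cells $c$ of level $\ell$ for which $f_c=1$ is not asserted, and put $u=\sum_\ell2^\ell|U_\ell|$. By regularity, $|U_\ell|\le M_\ell\le s_\ell$. Call a register \emph{silent} if it has no asserted value, and let $W$ be the total weight of the silent registers.

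\emph{Step 1: $W\le u/64$.} Let $p$ be silent, and hence not frozen. Take the largest level $\ell$ at which some entry $e=(\ell,p,z)$ does not read $0$. It exists by (V1). As $p$ is silent, $e$ does not read $1$ either. Every cell that is not lost shows a bit, so more than $q-2\theta=2\theta$ cells of $e$ are lost. Fewer than $\theta$ of them have $f_c=1$ asserted. For $\ell<J$ this follows from (V2) and the choice of $\ell$, and for $\ell=J$ the flags are frozen. So at least $\theta$ cells of $e$ lie in $U_\ell$.

By Lemma~\ref{lem:table}(a), at most $|U_\ell|$ silent registers lead to the level $\ell$ in this way. Each has home at most $\ell$ and therefore weight at most $2^{\ell-6}$. Summing over $\ell$ gives $W\le u/64$.

Let $U'$ consist of the cells $c\in\bigcup_\ell U_\ell$ for which $f_c=0$ is asserted, and let $u'=\sum_{c\in U'}|c|$. Each other cell $c\in\bigcup_\ell U_\ell$ has a silent flag, of weight $|c|$. Hence
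\begin{equation}\label{eq:penalty}
u'\ge u-W\ge63W .
\end{equation}

\emph{Step 2: the error of the addition.} Give each silent register the value $0$ and each other register one of its asserted values. For nodes $I$ of height at least $\beta$, put $y_I=\sum_id_{I,i}2^i$.

By (V3), an equation \eqref{eq:add} can fail only if it contains a silent register. Its two sides always differ by at most $9$. A register of rank $i$ occurs in at most two equations, both at positions at most $i$. If we multiply the equations of a node by $2^i$ and add them, the carries cancel. Therefore
\begin{equation}\label{eq:error}
\sum_{I\text{ of height}>\beta}\Big|\,y_I-\sum_{I'\text{ child of }I}y_{I'}\Big|\le18W .
\end{equation}
By (V4) we also have $y_A\le2t-n+W$.

\emph{Step 3: the penalty.} Let $\mathcal C$ consist of the cells in $U'$ of level greater than $\beta$, together with all blocks not contained in one of them. The nodes of $\mathcal C$ partition $A$. For a cell $c\in\mathcal C$ of level $\ell>\beta$, condition (V5) gives $d_{c,\ell-1}=d_{c,\ell}=0$, and so
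\[ x_S(c)+|c|/2=-2^{\ell-1}\le y_c . \]
For a block $I\in\mathcal C$, let $F$ be the union of the cells of $U'$ inside $I$, and let $W_I$ be the weight of the silent digits of $I$. Apply (V6), with $P$ the set of positions of the other digits. Since $F\cap S=\emptyset$, we obtain
\[ x_S(I)+|F|/2=x_S(I\setminus F)-|F|/2\le y_I+W_I . \]
The cells are disjoint, so each cell of $U'$ is counted exactly once in these inequalities. We add them and apply \eqref{eq:error} to the nodes above $\mathcal C$:
\[ x_S(A)+u'/2\le\sum_{I\in\mathcal C}y_I+W\le y_A+19W\le2t-n+20W . \]
By \eqref{eq:penalty}, $u'/2\ge20W$. Hence $2|S|-n=x_S(A)\le2t-n$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1)$ there are $k$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $t$ with $|2t-n|\le2$, there is a knowledge base $K$ of width $k$ with exactly $n$ atoms such that
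\begin{enumerate}
\item at least $(1-\exp(-n^{1-\varepsilon}))\binom nt$ sets of $t$ atoms belong to $\mcsig(K)$, and
\item at least $(1-\exp(-n^{1-\varepsilon}))\binom n{t+1}$ sets of $t+1$ atoms belong to $\misig(K)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the construction with $\gamma=\varepsilon/4$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, a set of size $t$ is a maximal consistent subset of $A$ if it and all its supersets of size $t+1$ are regular. Likewise, a set of size $t+1$ is minimal inconsistent if it and all its subsets of size $t$ are regular.

An irregular set excludes at most $n$ sets from each of these counts. By Lemma~\ref{lem:regular}, at most $nH2^n\exp(-n^{1-\varepsilon/2}/6)$ sets are excluded from each. For large $n$ both binomial coefficients are at least $2^n/n$, and the stated bounds follow.

Finally, $K$ contains no empty clause, because some $K[S]$ is satisfiable. An atom of $A$ not occurring in $K$ would belong to every maximal consistent subset of $A$. But it lies in only a fraction $t/n$ of the sets of size $t$. So $\At(K)=A$.
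\end{proof}

In particular, taking $\varepsilon=1/2$ and $t=\lfloor n/2\rfloor$ gives an absolute constant $k$ for which both families simultaneously have $(1-o(1))\Sp(n)$ members. These knowledge bases have $O(n^k)$ clauses.

\section{Krom and Horn knowledge bases}\label{sec:upper}
Theorem~\ref{th:main} fails for width two, i.\,e., for Krom knowledge bases. We begin with minimal inconsistent subsignatures. Counting in two stages, as we do here, follows the treatment of maximal bipartite subgraphs in \cite{BMS}.

\begin{proposition}
If $K$ has width two and $n\geq 2$ atoms, then $|\misig(K)|\le n^{O(1)}12^{n/4}=O(1.862^n)$.
\end{proposition}
\begin{proof}
Let $G[T]$ be the implication graph of $K[T]$. Its vertices are the literals over $T$, and a clause $\lambda\vee\lambda'$ gives the arcs $\neg\lambda\to\lambda'$ and $\neg\lambda'\to\lambda$. A unit clause $\lambda$ is read as $\lambda\vee\lambda$. Say that $T$ \emph{refutes} $\lambda$ if $G[T]$ has a path from $\lambda$ to $\neg\lambda$. By contraposition of paths, this holds iff two complementary literals are reachable from $\lambda$. The set $T$ is inconsistent iff it refutes both literals of some atom \cite{APT}.

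Put $\kappa=(4\cdot3^{-1/3})^{1/4}$. Every positive integer $d$ satisfies $d\le3^{d/3}$ and $d\le3^{1/3}\kappa^d$. This is checked directly for $d\le4$ and then follows by induction, as $3^{1/3}>\kappa>5/4$.

Fix a literal $\lambda$ and a set $F$ containing its atom, and let $m=n-|F|$. Consider the sets $R\subseteq\At(K)\setminus F$ that are minimal such that $F\cup R$ refutes $\lambda$. We claim that the number of those of size $j$ is at most
\begin{equation}\label{eq:paths}
n^{O(1)}\min\{3^{m/3},\,3^{j/3}\kappa^m\}.
\end{equation}

Given $R$, follow a simple path from $\lambda$ to $\neg\lambda$ in $G[F\cup R]$ until an atom repeats. This gives $\lambda=\lambda_0\to\cdots\to\lambda_g\to\neg\lambda_h$ with $h\le g$, where $\lambda_0,\ldots,\lambda_g$ have distinct atoms. By minimality all atoms of $R$ occur, say in the order $b_1,\ldots,b_j$. Let $N_0=\emptyset$. For $i\ge1$, let $N_i$ contain the atoms outside $F$ having a literal that is reachable from $\lambda$ in $G[\At(K)]$ by a path whose earlier literals are all over $F\cup\{b_1,\ldots,b_{i-1}\}$. These sets are nested, $N_i$ is determined by $b_1,\ldots,b_{i-1}$, and $b_i\in N_i$. Call $i$ \emph{exceptional} if $b_i\in N_{i-1}$.

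Let $i<j$ be exceptional. Then $i\ge2$; let $\lambda_{p'}$ and $\lambda_p$ be the literals of $b_{i-1}$ and $b_i$ among $\lambda_0,\ldots,\lambda_g$. One of $\lambda_p,\neg\lambda_p$ is reachable over $F\cup\{b_1,\ldots,b_{i-2},b_i\}$. If it were $\neg\lambda_p$, then $F\cup\{b_1,\ldots,b_i\}$ would refute $\lambda$, contrary to minimality. So $\lambda_p$ is reachable without $b_{i-1}$. Unless $p'\le h<p$, both $\lambda_h$ and $\neg\lambda_h$ are then reachable without $b_{i-1}$, again contrary to minimality. The condition $p'\le h<p$ holds for at most one $i$. Allowing for $i=j$, there are at most two exceptional indices.

Fix these indices. We have at most $n$ choices for $b_i$ at each of them, and $d_i=|N_i\setminus N_{i-1}|$ choices at every other index, where $\sum d_i\le m$. The number of sequences is at most the largest product of the numbers of choices along one sequence. This proves \eqref{eq:paths}.

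Now let $S\in\misig(K)$ refute both $a$ and $\neg a$. Choose a minimal $R_1\subseteq S\setminus\{a\}$ such that $F=\{a\}\cup R_1$ refutes $a$. Then choose a minimal $R_2\subseteq S\setminus F$ such that $F\cup R_2$ refutes $\neg a$. By minimality of $S$, we have $S=F\cup R_2$. Summing over $a$, $j=|R_1|$ and $|R_2|$ gives
\[ |\misig(K)|\le n^{O(1)}\max_j\,3^{j/3}\kappa^n\,3^{(n-j)/3}=n^{O(1)}12^{n/4}.\qedhere \]
\end{proof}

For maximal consistent subsignatures we refine the usual branching argument for maximal independent sets of a given size, see e.\,g.\ \cite{Byskov}.

\begin{proposition}
There is $\delta>0$ such that every $K$ of width two with $n$ atoms has $|\mcsig(K)|=O((2-\delta)^n)$.
\end{proposition}
\begin{proof}
Form a graph on the literals that do not contradict a unit clause. Join two literals if they are complementary or together falsify a clause. The \emph{support} of an independent set is its set of atoms. The supports are exactly the consistent subsignatures, so each member of $\mcsig(K)$ is the support of a maximal independent set.

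Put $y=2/3$, $b=(8/3)^{1/4}$ and $c=(10/3)^{1/5}$, so that $1.27<c<b<1.28$. For a set $V$ of vertices, let $\varphi(V)$ be the sum of $y^{|S|}$ over the distinct supports $S$ of maximal independent sets of the subgraph induced by $V$. Let $\Phi(V)=b^{n_1}(bc)^{n_2}$, where $n_i$ atoms have exactly $i$ literals in $V$. Deleting a vertex divides $\Phi$ by at least $c$. We prove $\varphi(V)\le\Phi(V)$ by induction, the empty case being clear.

Let $N$ be a smallest closed neighbourhood in the subgraph, and put $D=|N|$. Every maximal independent set contains some $w\in N$. The rest of it is maximal independent after the closed neighbourhood of $w$ is deleted. Each $w$ thus contributes at most $yc^{-D}\Phi(V)$. For $D\ne4$ we have $Dy\le c^D$, by direct calculation for $D\leq 5$ and by $c>6/5$ afterwards. For $D=4$ there are three cases.
\begin{itemize}
\item $N$ is not a complete connected component. Then some $w\in N$ has degree at least four, or two vertices $w,w'\in N$ are non-adjacent. In the latter case we may also delete $w'$ in the branch of $w$, since sets containing $w'$ are counted in its own branch. Either way one branch deletes at least five vertices, and $y(3c^{-4}+c^{-5})=(3c+1)/5<1$.
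\item $N$ is a complete component on at most three atoms. Complementary literals give the same supports, and $3yc^{-4}<1$.
\item $N$ is a complete component on four atoms. Their other literals are not in $V$, so deleting $N$ divides $\Phi$ by $b^4=4y$.
\end{itemize}
This completes the induction.

Since $b^2=2\sqrt y$, the number of members of $\mcsig(K)$ of size at most $(1/2+\eta)n$ is at most
\[ (bc)^ny^{-(1/2+\eta)n}=\big(2(c/b)y^{-\eta}\big)^n . \]
The base is below two for a small fixed $\eta>0$. By Hoeffding's inequality, there are at most $2^n\exp(-2\eta^2n)$ larger sets.
\end{proof}

A Horn clause has at most one positive literal. We call this literal its \emph{head}, or let the head be $\bot$ if there is none. The negated atoms form its \emph{body}.

\begin{proposition}
For every $k$ there is $\delta>0$ such that every Horn knowledge base $K$ of width $k$ with $n$ atoms has $|\mcsig(K)|=O((2-\delta)^n)$.
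\end{proposition}
\begin{proof}
Let $S\in\mcsig(K)$, let $T$ be the set of atoms true in the least model of $K[S]$, and put $N=S\setminus T$. No clause with head in $N\cup\{\bot\}$ has its body in $T$. For an atom $a\notin S$, neither extension of this model satisfies $K[S\cup\{a\}]$. Hence
\begin{enumerate}
\item[(i)] $a$ is the head of a clause with body in $T$, and
\item[(ii)] some clause with head in $N\cup\{\bot\}$ has its body in $T\cup\{a\}$.
\end{enumerate}
By (ii), $\At(K)\setminus S$ is a minimal hitting set of those bodies that avoid $N$ and belong to clauses with head in $N\cup\{\bot\}$. A family of sets of size at most $k$ on $n$ points has $O(\rho^n)$ minimal hitting sets, for some $\rho<2$ depending only on $k$ \cite[Theorem~4]{CCGK}. So there are $O(\rho^n\sum_{j\le\eta n}\binom nj)$ sets $S$ with $|N|\le\eta n$. This is of the required order for a small fixed $\eta>0$.

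For the remaining sets, run forward chaining with queries. Starting from $T'=\emptyset$, repeatedly take the first unqueried atom that is the head of a clause with body in $T'$. Ask whether it lies in $S$, and if so add it to $T'$. The process ends with $T'=T$. It queries no atom of $N$, and by (i) it queries every atom outside $S$. So the answers determine $S$, and at most $2^{(1-\eta)n}$ sets $S$ have $|N|>\eta n$.
\end{proof}

\section{Application to inconsistency measurement and paraconsistent reasoning}\label{sec:app}
Among the measures introduced in \cite{TR} are
\begin{align*}
I_{\mathrm{MISig}}(K)&=|\misig(K)|,\\
I_{\text{MISig-C}}(K)&=\sum_{M\in\misig(K)}1/|M|,\\
I_{\mathrm{MCSig}}(K)&=|\mcsig(K)|+|\{M\in\misig(K):|M|=1\}|-1 .
\end{align*}

\begin{corollary}
Over all knowledge bases with $n$ atoms, the maxima of these three measures are asymptotic to $\Sp(n)$, $2\,\Sp(n)/n$ and $\Sp(n)$, respectively. For a sufficiently large constant $k$, one sequence of knowledge bases of width $k$ attains all three values asymptotically.
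\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{th:main} with $t=\lfloor n/2\rfloor$. Sperner's theorem bounds the first measure by $\Sp(n)$ and the third by $\Sp(n)+n$.

Every antichain satisfies $\sum_M\binom n{|M|}^{-1}\le1$ \cite{Lubell}, and $\emptyset\notin\misig(K)$ since each formula is consistent. So the second measure is at most $\max_{j\ge1}\binom nj/j$. For $j\ge n/2-n^{2/3}$ this quotient is at most $(2+o(1))\Sp(n)/n$. For smaller $j$, Hoeffding's inequality gives $\binom nj\le2^n\exp(-2n^{1/3})=o(\Sp(n)/n)$.
\end{proof}

In Priest's three-valued logic, the \emph{conflict set} of an interpretation is the set of atoms with the value \emph{both}. A model is \emph{minimal} if no model has a conflict set properly contained in its own \cite{Priest}.

\begin{corollary}
For a sufficiently large constant $k$, there are knowledge bases of width $k$ with $n$ atoms whose minimal three-valued models have $(1-o(1))\Sp(n)$ different conflict sets.
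\end{corollary}
\begin{proof}
An interpretation with conflict set $B$ satisfies a clause iff the clause has an atom in $B$ or a classically true literal. So it is a model of $K$ iff its classical part satisfies $K[\At(K)\setminus B]$. The conflict sets of minimal models are therefore the complements of the members of $\mcsig(K)$, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Summary and conclusion}\label{sec:conc}
For every sufficiently large fixed width, we determined the largest possible numbers of maximal consistent and of minimal inconsistent subsignatures up to a factor $1+o(1)$. Both agree asymptotically with Sperner's bound. Width two gives an exponential saving for both families, and Horn clauses of fixed width give one for maximal consistent subsignatures.

The framework of \cite{TR} is developed further in \cite{TRPS} with regard to postulates and computational complexity. Thimm \cite{Thimm} studies how many values an inconsistency measure can take under restrictions on the knowledge base. For sets of clauses, minimal inconsistent subsignatures also appear in satisfiability research under the name of variable minimal unsatisfiability, where their recognition and extraction have been studied \cite{CD,Belov}. We are not aware of earlier work on their maximum number under bounded width.

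The closest extremal results are those on minimal hitting sets \cite{CCGK} and on how well a $k$-CNF can capture a threshold function \cite{GKP}. In both settings the constraints see only which elements belong to a set. In ours, each kept atom also carries a truth value, and Theorem~\ref{th:main} shows that this one bit removes the exponential loss. Besides the tables of \cite{BMRV}, our construction borrows from fault-tolerant computation \cite{Gacs} the general idea of repairing rarer faults at larger scales.

Three questions remain open. Our constant $k$ is very large, and we do not know whether width three suffices. We do not know whether Horn knowledge bases of fixed width can have $2^{n-o(n)}$ minimal inconsistent subsignatures. Finally, Theorem~\ref{th:main} allows a small fraction of exceptional sets, and we have not decided whether some fixed width attains Sperner's bound exactly for infinitely many $n$.

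\end{document}
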